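# The primal-dual interior-point method under gradient noise and a sharp threshold for its barrier parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

In 2008, Carbonetto, Schmidt and de Freitas proposed running a primal-dual interior-point method with one noisy gradient per Newton step. Whether this converges has remained unresolved. We show that the answer is governed by the ratio of the barrier parameter to the step size. When the ratio exceeds a constant, the method converges almost surely to the Karush-Kuhn-Tucker (KKT) set, with no merit function, and finds an $\epsilon$-KKT point from $O(\epsilon^{-4})$ observations. This holds for non-convex objectives, non-convex equality and inequality constraints, and noise with only a finite variance. With bounded noise, the averaged iterates are asymptotically efficient at a non-degenerate solution, and we compute the critical ratio there exactly. Below it, the method can miss the solution of a strongly convex problem with probability one. In particular, the original convergence claim is false.

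## 1 Introduction

Stochastic approximation [17] asks very little of its user: observe one noisy gradient, take a short step, repeat. Constrained optimization has an equally well-established workhorse, the primal-dual interior-point method [12], which handles general smooth constraints by solving one linear system per iteration. A method that combined the two would make constraints in learning problems routine.

Carbonetto, Schmidt and de Freitas [3] proposed such a method and asserted that it converges almost surely on convex programs. Curtis, Kungurtsev, Robinson and Wang [6] pointed out that the argument overlooks an issue with the step sizes. They analyzed a different, primal method for bound constraints and bounded noise, and remarked that guarantees for a primal-dual method do not follow readily.

Later work has also changed the algorithm or the information available to it. Some methods impose extra conditions on the iterates and search directions [4], some are designed for conic constraints [14], and others rely on increasingly accurate estimates [5, 10, 11]. Outside the interior-point family, single-sample sequential quadratic programming (SQP) has an $O(\epsilon^{-4})$ guarantee for equality constraints [2, 7]. Asymptotic efficiency under inequalities is known for methods that compute a projection or solve a quadratic program at each step [8, 9, 13].

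Our main contribution is a convergence theory for the ordinary primal-dual Newton direction with one observation per step. If the barrier parameter $\mu_k$ is at least a constant times the step size $\hat a_k$, the method converges on general nonlinear programs, at the rate that is optimal without constraints (Sec. 4.1). To our knowledge, no convergence theorem for this iteration was known even for bound constraints.

We then show that noise displaces the central path by an explicit amount proportional to the step size (Sec. 4.2). This gives the exact local threshold for $\mu_k/\hat a_k$, and a counterexample to the Proposition of [3] (Sec. 4.3). Finally, we apply the theory to the on-line Lasso that motivated the method (Sec. 5).

## 2 Overview of algorithm

We consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad c(x)\le 0, \tag{1}$$

with $m\ge1$ inequalities. The constraints are known, and $f$ is accessible only through noisy gradients. The iterates satisfy the inequalities strictly but may violate the equalities. An inequality that fails at the starting point can be turned into an equality with a non-negative slack variable.

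Let $z$ and $\nu$ be the multipliers of $c$ and $h$, and let $\theta=(x,z,\nu)$. We write $s=-c(x)$ for the slacks and $w_i=s_iz_i$ for the complementarity products. Fig. 1 gives the algorithm. We say that step $k$ is *shortened* if $a_k<\hat a_k$.

---

**procedure** Primal-dual stochastic gradient

Choose $\theta_0$ with $c(x_0)<0$ and $z_0>0$. Set $Y_0=1$. For $k=0,1,2,\ldots$

- Choose a nominal step $\hat a_k\in(0,1/4]$, a barrier parameter $\mu_k>0$ and a symmetric matrix $W_k$.
- Observe $\tilde y_k$, an estimate of $\nabla f(x_k)$ with second moment at most $G^2$.
- (Guard.) Set $b_k=2-(1-\hat a_k)Y_k$. Let $y_k$ be the projection of $\tilde y_k$ onto the ball of radius $G\sqrt{b_k/(4\hat a_k)}$ about the origin. Set $Y_{k+1}=(1-\hat a_k)Y_k+\hat a_k\|y_k\|^2/G^2$.
- Solve the linear system (2) for $\Delta\theta_k$.
- Take the largest $a\le\hat a_k$ with $z_k+a\Delta z_k\ge0.005z_k$, and halve it until $c(x_k+a\Delta x_k)<0$. Call the result $a_k$.
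- Set $\theta_{k+1}=\theta_k+a_k\Delta\theta_k$.

Figure 1: The algorithm.

---

The guard is a form of gradient clipping, and is needed only for unbounded noise. If $\|\tilde y_k\|\le G$ always, then $Y_k\le1$ and $b_k\ge1$, so $y_k=\tilde y_k$.

## 3 Background on the primal-dual step

Let $J$ and $A$ be the Jacobians of $c$ and $h$. The central path is defined by $\nabla f+J^Tz+A^T\nu=0$, $h=0$ and $w_i=\mu$. Linearizing these equations, with $y$ in place of $\nabla f$ and $W$ in place of the Hessian of the Lagrangian, gives

$$W\Delta x+J^T\hat z+A^T\hat\nu=-y,\qquad A\Delta x=-h,\qquad s_i\hat z_i+z_i\Delta s_i=\mu. \tag{2}$$

Here $\hat z=z+\Delta z$, $\hat\nu=\nu+\Delta\nu$ and $\Delta s=-J\Delta x$. Eliminating $\hat z$ yields

$$M\Delta x+A^T\hat\nu=-(y+\mu J^Ts^{-1}),\qquad M=W+J^T\mathrm{diag}(z/s)J, \tag{3}$$

with division taken componentwise.

The algorithm IP–SG of [3] is Fig. 1 with no equalities and no guard, with its backtracking carried out by halving, and with

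$$W_k=H_k+\sum_iz_{k,i}\nabla^2c_i(x_k), \tag{4}$$

$$\mu_k=\sigma_k\,s_k^Tz_k/m. \tag{5}$$

The matrix $H_k$ approximates $\nabla^2f$, and $\sigma_k\in(0,1]$ is a centering parameter.

To see what noise changes, expand the products after a step of length $a$ along a bounded direction:

$$w_i^+=(1-a)w_i+a\mu-a^2\zeta_i,\qquad \zeta_i=\tfrac12z_i\,\Delta x^T\nabla^2c_i\,\Delta x-\Delta s_i\Delta z_i+O(a). \tag{6}$$

With exact gradients the direction tends to zero at a solution, and $\zeta_i$ vanishes with it. With noisy gradients the direction stays of order one. The barrier then adds $a\mu$ to each product per step, while the noise can remove an amount of order $a^2$. If the noise wins, the line search must intervene. The step length then depends on the current observation, which can bias the update.

## 4 Analysis of convergence

We first prove convergence for a large enough ratio $\mu_k/\hat a_k$. We then locate the critical ratio near a solution, and finally show what happens below it.

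### 4.1 Global convergence

**Assumptions:** Let $\mathcal F_k$ be the history before observation $k$, and let $E_k$ denote expectation given $\mathcal F_k$. The quantities $\theta_k$, $W_k$ and $\mu_k$ are $\mathcal F_k$-measurable, and the $\hat a_k$ are deterministic.

1. **Smoothness:** $\nabla f$ is locally Lipschitz, and $c$ and $h$ are three times continuously differentiable.
2. **Observations:** $E_k\tilde y_k=\nabla f(x_k)$ and $E_k\|\tilde y_k\|^2\le G^2$.
3. **Compactness:** For some $\eta>0$, the set $\Omega=\{x: c(x)\le0,\ \mathrm{dist}(h(x),[0,h(x_0)])\le\eta\}$ is compact. Here $[0,h(x_0)]$ is a line segment.
4. **Constraints:** There are constants $0<\ell\le L$ for which one of the following holds.
   - (a) *General case.* At every $x\in\Omega$, the gradients of the equalities and of the active inequalities are linearly independent. Also $\ell I\preceq W_k\preceq LI$.
   - (b) *Convex constraints.* There are no equalities, the $c_i$ are convex, and $W_k$ is given by (4) with $\ell I\preceq H_k\preceq LI$.
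5. **Barrier parameter:** $\mu_k$ is non-increasing and $\mu_0\le\min_iw_{0,i}$.

The objective need not be convex in either case, and case (b) allows degenerate constraints. Some condition at infeasible points is unavoidable in case (a), since iterations of this type can stall there even with exact gradients [19].

We measure progress by the KKT residual

$$\mathcal R_k=\|\nabla f(x_k)+J_k^Tz_k+A_k^T\nu_k\|^2+\|h(x_k)\|+s_k^Tz_k .$$

**Theorem 1:** Suppose Assumptions 1–5 hold. There are constants $\rho_0$ and $C$, depending only on the problem, $\theta_0$, $\eta$, $G$, $\ell$ and $L$, such that the following hold whenever $\mu_k\ge\rho_0\hat a_k$ for all $k$.

(i) No step is ever shortened. The iterates are bounded, and $w_{k,i}\ge\mu_k/2$ for all $k$ and $i$.

(ii) For every $n$,
$$\sum_{k<n}\hat a_k\,E\mathcal R_k\le C\Big(1+\sum_{k<n}\hat a_k\,E\mu_k\Big).$$

(iii) If $\sum\hat a_k=\infty$, $\sum\hat a_k^2<\infty$ and $\mu_k\to0$, then $\mathcal R_k\to0$ almost surely. Thus every limit point of $\theta_k$ is a KKT triple. If there are finitely many KKT triples, $\theta_k$ converges to one of them.

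**Proof:** See Appendix A.

For a large horizon $n$, take $\hat a_k=n^{-1/2}$ and $\mu_k=\rho_0\hat a_k$. A uniformly chosen iterate then has $E\mathcal R=O(n^{-1/2})$. So $O(\epsilon^{-4})$ observations bring the Lagrangian gradient to $\epsilon$, and infeasibility and complementarity to $\epsilon^2$, in expectation. The exponent 4 is optimal for unconstrained smooth problems with finite variance [1].

Because $\mu_k$ may be random, Theorem 1 also covers the original algorithm for part of its parameter range.

**Corollary 1:** Suppose Assumptions 1–4 hold and $\|\tilde y_k\|\le G$. Use rule (5) with a constant $\sigma\in(0,1)$, and start with $\min_iw_{0,i}\ge\mu_0$. Let $\hat a_k=\alpha/(k+k_0)$ with
$$\alpha(1-\sigma)<1 .$$
For all large enough $k_0$, no step is shortened and the conclusions of Theorem 1(iii) hold.

**Proof:** See Appendix A.5.

### 4.2 The central path under noise

Call a KKT triple $\theta^\star$ *non-degenerate* if the active gradients are linearly independent, strict complementarity holds, and the Lagrangian Hessian $L^\star$ is positive definite on the tangent space of the active constraints. Let the columns of $N$ be a basis of that space.

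In this subsection, Assumptions 1 and 2 hold, $\|\tilde y_k\|\le G$, and $\theta^\star$ is non-degenerate. We also assume:

- $f$ is three times continuously differentiable near $x^\star$.
- $W_k=W(\theta_k)$, where $W(\cdot)$ is Lipschitz near $\theta^\star$ and $W^\star=W(\theta^\star)\succ0$.
- The noise $\xi_k=y_k-\nabla f(x_k)$ has conditional covariance $\Sigma(x_k)$, continuous at $x^\star$ with value $\Sigma$.

Define
$$P=N(N^TW^\star N)^{-1}N^T,\qquad \kappa_i=\tfrac12z_i^\star\,\mathrm{tr}\big(\nabla^2c_i(x^\star)\,P\Sigma P\big),\qquad \kappa=\max_i\kappa_i .$$
Let $K_\star$ be the Jacobian at $\theta^\star$ of the map $F(\theta)=(\nabla f+J^Tz+A^T\nu,\ h,\ w)$.

**Theorem 2:** Let $\hat a_k=\alpha(k+k_0)^{-\gamma}$ with $1/2<\gamma<1$, and let $\mu_k=\rho\hat a_k$ with $\rho>0$. Let $\mathcal E$ be the event that $\theta_k\to\theta^\star$ and only finitely many steps are shortened.

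(i) Almost surely on $\mathcal E$,
$$s_{k,i}z_{k,i}=\mu_k-\kappa_i\hat a_k+o(\hat a_k).$$
Hence $\Pr(\mathcal E)=0$ if $\rho<\kappa$.

(ii) If $\rho>\kappa$, then for each $\delta>0$, each interior $\theta_0$ close enough to $\theta^\star$, and all large enough $k_0$, we have $\Pr(\mathcal E)\ge1-\delta$.

(iii) On $\mathcal E$, the average $\bar\theta_n$ of the first $n$ iterates satisfies
$$\sqrt n(\bar\theta_n-\theta^\star)=-K_\star^{-1}\Big(n^{-1/2}\sum_{k<n}\xi_k,\ 0,\ 0\Big)+o_P(1).$$

**Proof:** See Appendix B.

When Theorem 1 applies and the KKT triple is unique, $\Pr(\mathcal E)=1$. The martingale central limit theorem then makes the primal and dual averages jointly asymptotically normal. The primal covariance is $P_\star\Sigma P_\star$ with $P_\star=N(N^TL^\star N)^{-1}N^T$. This is the local asymptotic minimax covariance of Duchi and Ruan [9]. It does not depend on $W$, so no Hessian estimate is needed to attain it.

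### 4.3 Failure below the threshold

Theorem 2 leaves open whether the line search can rescue the method when $\rho<\kappa$. In general it cannot. Consider estimating a mean within the unit disc:

$$f(x)=\tfrac12\|x-(0,2)\|^2,\qquad c(x)=\tfrac12(\|x\|^2-1),\qquad y_k=x_k-(X_k,2). \tag{7}$$

The $X_k$ are independent, equal to $8$ with probability $1/9$ and to $-1$ otherwise, so they have mean $0$ and variance $8$. We use (4) with the exact Hessian $H_k=I$. The solution $x^\star=(0,1)$, $z^\star=1$ is non-degenerate, and $\kappa=1$.

**Theorem 3:** Run the algorithm on (7) from any interior point, with $\hat a_k=\alpha(k+k_0)^{-\gamma}$ and $1/2<\gamma\le1$. Then $\Pr(x_k\to x^\star)=0$ in each of the following cases.

(i) $\gamma<1$, and $\mu_k$ is deterministic with $\sum\mu_k=\infty$ and $\limsup\mu_k/\hat a_k<1$.

(ii) $\mu_k$ follows rule (5) with $\bar\sigma=\limsup\sigma_k<1$, and either $\gamma<1$, or $\gamma=1$ and $\alpha(1-\bar\sigma)>1$.

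**Proof:** See Appendix C.

Problem (7) and these step sizes satisfy all seven assumptions of the Proposition in [3], so part (ii) disproves it.

For harmonic steps and constant $\sigma$, Corollary 1 and Theorem 3 place the boundary of the original algorithm's guarantee at $\alpha(1-\sigma)=1$. The spam experiment in [3] used $\alpha=1$ and $\sigma=1/2$, which is on the good side of this boundary. Sending $\sigma_k$ to zero, as recommended there, is on the bad side for every $\alpha>1$.

## 5 On-line L1 regularization

Suppose we observe bounded, independent copies of a feature vector $u$ and a response $t$, with $Euu^T\succ0$. For $\lambda>0$, let $\beta^\star$ minimize
$$\tfrac12E(t-u^T\beta)^2+\lambda\|\beta\|_1 .$$
Assume that $|Eu_j(t-u^T\beta^\star)|<\lambda$ whenever $\beta^\star_j=0$.

Following [3], write $\beta=\beta_{\rm pos}-\beta_{\rm neg}$ with both parts non-negative, and take $W_k=I$. For compactness, also bound both parts above by a constant larger than $\|\beta^\star\|_\infty$. System (3) is diagonal, so a step costs time linear in the number of features.

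**Corollary 2:** Use the schedules of Theorem 2 with $\rho\ge\rho_0$ and $k_0$ large. Select feature $j$ when $\beta_{{\rm pos},j}$ or $\beta_{{\rm neg},j}$ exceeds the multiplier of its lower bound. Almost surely, the selected set eventually equals the support of $\beta^\star$. The averaged coefficients are asymptotically normal with the optimal covariance.

**Proof:** The split problem is convex, and its only solution consists of the positive and negative parts of $\beta^\star$. The active bounds have independent gradients, and their multipliers are positive by assumption. Up to signs, the reduced Hessian is a principal submatrix of $Euu^T$. The KKT triple is therefore unique and non-degenerate, and Theorems 1 and 2 apply. In the limit, exactly one member of each slack-multiplier pair is positive, which gives the selection claim. ∎

Guarantees of this kind are known for dual averaging over polyhedra [9]. Corollary 2 supplies them for the regularized delta rule of [3] once its barrier schedule is changed.

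## 6 Conclusions

The primal-dual Newton direction is a sound basis for stochastic approximation on general nonlinear programs, provided the barrier parameter does not fall below a multiple of the step size. The customary duality-gap rule can violate this condition, and the method can then fail.

Some questions remain. The constant $\rho_0$ depends on the problem, and we have not determined the global behaviour for ratios between $\kappa$ and $\rho_0$. Our negative results also use curvature. For affine inequalities $\kappa=0$, and smaller barrier parameters may suffice.

## Appendix A: Proof of Theorem 1

We write $a$ for $\hat a_k$, drop the index $k$, and mark the next iterate with $+$. The letter $C$ denotes a constant that may change from line to line.

We use the Robbins–Siegmund theorem [18] in the following form. If non-negative adapted sequences satisfy $E_kV_{k+1}\le V_k-D_k+B_k$ with $\sum B_k<\infty$ almost surely, then almost surely $V_k$ converges and $\sum D_k<\infty$.

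Using the barrier as a Lyapunov function is classical [12], and our treatment of equalities follows stochastic SQP [2]. Recursion (15) below is an interior analogue of the normal-map iteration of [16].

### A.1 The guard

Put $\chi=\|y\|^2/G^2$, $q=\sqrt{1+\chi}$ and $u=2-Y$. By construction, $b=u+a(2-u)$, $a\chi\le b/4$ and $u^+=b-a\chi$. Induction gives $0<u\le b\le2$. Hence
$$aq^2\le1,\qquad E_kq^2\le2 .$$

Unrolling the recursion for $Y$ and using $Y_k<2$ gives the following rule, valid on every sample path for $B\ge0$:

$$t_{j+1}\le(1-\hat a_j)t_j+\hat a_jBq_j^2\ \ (n\le j<k)\quad\Longrightarrow\quad t_k\le t_n\prod_{j=n}^{k-1}(1-\hat a_j)+3B. \tag{8}$$

Next we bound the bias $\beta=E_ky-\nabla f(x)$. We have $1/u^+\le1/b+4a\chi/(3b^2)$ and $1/b-1/u=-a(2-u)/(ub)$. Since $E_k\chi\le1$ and $b\ge u$,
$$E_k\frac1{u^+}-\frac1u\le\frac ab\Big(1-\frac2{3u}\Big)\le a\Big(2-\frac1{3u}\Big).$$
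The last step uses $b\le2$ when $u\le2/3$, and $b>2/3$ otherwise. It follows that $E(1/u_k)\le6$ for all $k$.

Clipping at radius $r$ changes an observation by at most $\|\tilde y\|^2/(4r)$. So $\|\beta\|^2\le G^2a/(4b)$, and

$$E\|\beta_k\|^2\le\tfrac32G^2\hat a_k. \tag{9}$$

### A.2 No step is shortened

Let $v=(z,\nu)$ and $\bar w=\max_iw_{0,i}$. We prove by induction that

$$x\in\Omega,\qquad s,z>0,\qquad \mu/2\le w_i\le\tfrac32\bar w,\qquad \|v\|\le\Lambda. \tag{10}$$

We will choose $\Lambda\ge\|v_0\|$ first and $\rho_0\ge1$ afterwards. In this subsection $C$ depends on neither, while $C_\Lambda$ may depend on $\Lambda$. Note that $a\le\mu/\rho_0\le\bar w/\rho_0$. Assume (10) holds up to the current iteration.

**The direction.** Put $p_i=\Delta s_i/s_i$, so that $\|\Delta x\|_M^2=\Delta x^TW\Delta x+\sum_iw_ip_i^2$. In case (a), the matrix
$$\mathcal B(x)=\begin{pmatrix}J&\mathrm{diag}(s)\\A&0\end{pmatrix}$$
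has full row rank on $\Omega$, uniformly by compactness. So there is a vector $(d_0,p_0)$ of norm at most $C$ with $Jd_0+\mathrm{diag}(s)p_0=0$ and $Ad_0=-h$. By (10), $\|d_0\|_M\le C$. In case (b), take $d_0=0$.

In both cases $W\succeq\ell I$. By Cauchy–Schwarz, every vector $d$ satisfies
$$|(y+\mu J^Ts^{-1})^Td|\le\Big(\frac{\|y\|}{\sqrt\ell}+\Big(\sum_i\frac{\mu^2}{w_i}\Big)^{1/2}\Big)\|d\|_M\le Cq\|d\|_M .$$
Multiply (3) by $\Delta x-d_0$, which lies in the kernel of $A$. This gives $\|\Delta x-d_0\|_M\le\|d_0\|_M+Cq$. Also, (2) gives $\Delta z_i/z_i=\mu/w_i-1-p_i$. Therefore

$$\|\Delta x\|\le Cq,\qquad w_ip_i^2\le Cq^2,\qquad |\Delta z_i|\le z_i(1+|p_i|). \tag{11}$$

These constants do not involve $\Lambda$, which is what allows the induction to close.

**Acceptance.** Since $aq^2\le1$, both $a|p_i|$ and $a\|\Delta x\|$ are at most $C/\sqrt{\rho_0}$. The trial point thus lies in a fixed compact set, where Taylor's theorem gives
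$$s_i^+=s_i(1+ap_i)-e_i,\qquad |e_i|\le Ca^2q^2 .$$
Because $s_i\ge\mu/(2\Lambda)$, we have $|e_i|/s_i\le C_\Lambda/\rho_0$. For large $\rho_0$, both $s_i^+/s_i$ and $z_i^+/z_i$ lie in $[1/2,3/2]$. The full step is accepted.

**The products.** We have exactly $w_i^+=(1-a)w_i+a\mu+a^2\Delta s_i\Delta z_i-e_iz_i^+$. By (11), $|\Delta s_i\Delta z_i|\le w_i|p_i|(1+|p_i|)\le Cq^2$. So for large $\rho_0$,

$$|w_i^+-(1-a)w_i-a\mu|\le C_\Lambda a^2q^2\le a\mu q^2/6. \tag{12}$$

Since $\mu^+\le\mu$, the sequence $t=1-w_i/\mu$ satisfies (8) with $B=1/6$ and $t_0\le0$. Hence $w_i^+\ge\mu^+/2$. The sequence $t=w_i-\bar w$ satisfies (8) with $B=\bar w/6$, so $w_i^+\le\frac32\bar w$.

**The equalities.** By (2) and Taylor's theorem,

$$\|h^+-(1-a)h\|\le Ca^2q^2. \tag{13}$$

Applying (8) to $t_k=\|h(x_k)-h(x_0)\prod_{j<k}(1-\hat a_j)\|$ gives $t^+\le C/\rho_0\le\eta$. So $x^+\in\Omega$.

**The multipliers.** In case (a), equation (2) says that $\mathcal B^T(\hat z,\hat\nu)$ has blocks $-y-W\Delta x$ and $(\mu-w_ip_i)_i$. Therefore

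$$\|(\hat z,\hat\nu)\|\le Cq. \tag{14}$$

Since $v^+=(1-a)v+a(\hat z,\hat\nu)$, rule (8) gives $\|v^+\|\le C$.

In both cases, put $g=J^Tz+A^T\nu$ and $Q=\sum_iz_i\nabla^2c_i+\sum_j\nu_j\nabla^2h_j$. Expanding the Jacobians at $x^+$ and using (2) gives

$$g^+=(1-a)g-a\big(y+(W-Q)\Delta x\big)+R,\qquad \|R\|\le C_\Lambda a^{3/2}q^2. \tag{15}$$

Indeed, $\|R\|\le Ca^2(q^2\|v\|+q\|\Delta v\|)$. We have $\|\Delta v\|\le C_\Lambda q/\sqrt\mu$ by (11), together with (14) in case (a), and $a\le\mu$.

In case (b), $W-Q=H$, and $\|R\|\le aq^2$ for large $\rho_0$. So (8) and (15) give $\|g^+\|\le C$. Convexity gives $c(x_0)\ge c(x^+)+J^+(x_0-x^+)$. Multiplying by $z^+$ yields
$$\big(\min_is_{0,i}\big)\|z^+\|_1\le (s^+)^Tz^++\|g^+\|\,\mathrm{diam}\,\Omega\le C .$$

In both cases $\|v^+\|$ is bounded by a constant independent of $\Lambda$. Choose $\Lambda$ at least that large, and then choose $\rho_0$. This proves (10) and part (i). From now on $C$ may depend on $\Lambda$.

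### A.3 Descent

Let $\bar s$ bound all slacks on $\Omega$, and set
$$\Psi=f(x)+\mu\sum_i\log(\bar s/s_i).$$
This function is bounded below, and reducing $\mu$ cannot increase it. Apply $-\log(1+t)\le-t+t^2$, valid for $|t|\le1/2$, with $t=ap_i-e_i/s_i$. Since $\mu p_i^2\le Cq^2$ and $\mu/s_i\le2\Lambda$, we obtain
$$\Psi^+\le\Psi+a(\nabla f+\mu J^Ts^{-1})^T\Delta x+Ca^2q^2 .$$

Let $d=E_k\Delta x$, so that $Ad=-h$. Take conditional expectations in (3) and multiply by $d$. Using (14) when equalities are present,
$$(\nabla f+\mu J^Ts^{-1})^Td=-\|d\|_M^2+h^TE_k\hat\nu-\beta^Td\le-\tfrac\ell2\|d\|^2+C\|h\|+C\|\beta\|^2 .$$

Put $S_n=1+\sum_{k<n}\hat a_k^2$. Summing (13) gives $\sum_{k<n}\hat a_kE\|h(x_k)\|\le CS_n$. Summing the descent inequality and using (9) then gives

$$\sum_{k<n}\hat a_kE\|d_k\|^2\le CS_n. \tag{16}$$

### A.4 The KKT residual

A small mean step does not by itself imply stationarity, since $M$ is large near the boundary. The dual recursion supplies what is missing.

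Suppose a vector sequence satisfies $t^+=(1-a)t+a\phi$, with $E_k\|\phi\|^2\le C$ and $\sum_{k<n}\hat a_kE\|E_k\phi_k\|^2\le CS_n$ for all $n$. By convexity,
$$E_k\|t^+\|^2\le(1-a)\|t\|^2+a\|E_k\phi\|^2+Ca^2 .$$
Hence $\sum_{k<n}\hat a_kE\|t_k\|^2\le CS_n$. Under the conditions of part (iii), Robbins–Siegmund also gives $t_k\to0$ almost surely.

We use this twice. Define $\check x_0=x_0$ and $\check x^+=(1-a)\check x+ax$, which stays in the convex hull of $\Omega$.

First take $t=x-\check x$. Here $\phi=\Delta x$, and the hypotheses follow from (11) and (16).

Then take $t=\nabla f(\check x)+g$. By (15),
$$\phi=\frac{\nabla f(\check x^+)-\nabla f(\check x)}a+\nabla f(\check x)-y-(W-Q)\Delta x+\frac Ra .$$
Since $\|R\|/a\le C\sqrt a\,q^2\le Cq$, we have $E_k\|\phi\|^2\le C$. Moreover,
$$\|E_k\phi\|\le C\big(\|x-\check x\|+\|\beta\|+\|d\|+\sqrt a\big),$$
so the second hypothesis follows from the first application, (9) and (16).

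As $\|\nabla f(x)+g\|\le\|t\|+C\|x-\check x\|$, this handles the first term of $\mathcal R_k$ in both (ii) and (iii).

Summing (12) gives $\sum_{k<n}\hat a_kE(s_k^Tz_k)\le C(1+\sum_{k<n}\hat a_kE\mu_k)$. Since $\hat a_k^2\le\hat a_k\mu_k$, part (ii) follows.

For part (iii), apply (8) from time $n$ to (12) and (13). This gives $\limsup_k(s_k^Tz_k+\|h(x_k)\|)\le C\mu_n$ for every $n$, so $\mathcal R_k\to0$.

Finally, $\|x^+-x\|\le C\sqrt a\to0$, so the limit set of $x_k$ is connected. If there are finitely many KKT triples, this set is a single point. The multipliers at that point form a finite convex set, so they are unique. ∎

### A.5 Proof of Corollary 1

Here $q^2\le2$. As long as the schedule has satisfied the hypotheses of Theorem 1, averaging (12) over $i$ gives
$$|\mu^+-(1-(1-\sigma)a)\mu|\le C_1a^2$$
for a fixed $C_1$. Choose $\rho\ge\rho_0$ so that $\varepsilon=C_1/\rho$ satisfies $\varepsilon<1-\sigma$ and $\alpha(1-\sigma+\varepsilon)<1$. If $\mu\ge\rho a$, then
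$$1-(1-\sigma+\varepsilon)a\le\mu^+/\mu\le1-(1-\sigma-\varepsilon)a .$$

For large $k_0$, we have $\mu_0\ge\rho\hat a_0$, and the left side is at least $\hat a_{k+1}/\hat a_k=1-1/(k+k_0+1)$. By induction $\mu_k\ge\rho\hat a_k$ for all $k$. The right side shows that $\mu_k$ decreases to zero, so Theorem 1 applies. ∎

## Appendix B: Proof of Theorem 2

**Linearization.** System (2) reads
$$K(\theta)\Delta\theta=-F(\theta)-(\xi,0,-\mu\mathbf 1),$$
where $K(\theta)$ is the Jacobian of $F$ with $W(\theta)$ in place of the Lagrangian Hessian. Let $K_0=K(\theta^\star)$.

The matrices $K_0$ and $K_\star$ share their last two block rows. Suppose these rows annihilate a complex vector $(u_x,u_z,u_\nu)$. By strict complementarity, $u_x$ is tangent and $u_z$ vanishes on the inactive constraints. Pairing the first block row with $u_x$, and then using linear independence, shows that $K_0$ and $K_\star$ are invertible. It also shows that the $x$-component of $K_0^{-1}(\xi,0,0)$ is $P\xi$.

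Let $T=K_0^{-1}K_\star$. An eigenvector of $T$ with eigenvalue other than $1$ is annihilated by the shared rows, and has $u_x\ne0$ by linear independence. Its eigenvalue is therefore $u_x^*L^\star u_x/u_x^*W^\star u_x>0$. So all eigenvalues of $T$ are positive, and $\Pi T+T^T\Pi=I$ has a solution $\Pi\succ0$. Put $V(\theta)=(\theta-\theta^\star)^T\Pi(\theta-\theta^\star)$.

On a small ball $U$ around $\theta^\star$, the direction is bounded and

$$\Delta\theta=-T(\theta-\theta^\star)-K(\theta)^{-1}(\xi,0,0)+O(\|\theta-\theta^\star\|^2+\mu). \tag{17}$$

So when $\theta_k\in U$, the trial point $\theta'_{k+1}=\theta_k+\hat a_k\Delta\theta_k$ satisfies

$$E_kV(\theta'_{k+1})\le(1-\hat a_k/C)V(\theta_k)+C\hat a_k^2. \tag{18}$$

Its products obey (6) with bounded $\zeta_{k,i}$. We set $\zeta_{k,i}=0$ when $\theta_k\notin U$.

At $\theta=\theta^\star$ and $\mu=0$, we have $\Delta x=-P\xi$ and $\Delta s_i\Delta z_i=0$ for all $i$. By continuity, $E_k\zeta_{k,i}\to\kappa_i$ uniformly as $\theta_k\to\theta^\star$ and $\hat a_k\to0$. The martingales
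$$Z_{n,i}=\sum_{k<n}\hat a_k(\zeta_{k,i}-E_k\zeta_{k,i})$$
have variance at most $C\sum\hat a_k^2$, so they converge almost surely. Since $\gamma<1$, we also have $\hat a_k/\hat a_{k+1}=1+o(\hat a_k)$.

**Part (i).** On $\mathcal E$, the ratio $\omega_k=w_{k,i}/\hat a_k$ eventually satisfies
$$\omega_{k+1}=(1+o(\hat a_k))\big[(1-\hat a_k)\omega_k+\hat a_k(\rho-\zeta_{k,i})\big].$$
It is therefore bounded, and
$$\omega_{k+1}=(1-\hat a_k)\omega_k+\hat a_k(\rho-\kappa_i+o(1))-(Z_{k+1,i}-Z_{k,i}).$$
Since $Z_{k,i}$ converges and $\sum\hat a_k=\infty$, we get $\omega_k\to\rho-\kappa_i$. This limit cannot be negative.

**Part (ii).** Let $\tau_n$ be the first $k\ge n$ such that $\theta_k\notin U$, or $k>n$ and step $k-1$ was shortened. Fix $\varepsilon>0$ with $3\varepsilon<\min(\rho,\rho-\kappa)$. Take $U$ small and $k_0$ large, so that $E_k\zeta_{k,i}\le\kappa+\varepsilon$ on $U$.

Put $\theta'_0=\theta_0$. By (18), $V(\theta'_{k\wedge\tau_0})+C\sum_{j\ge k}\hat a_j^2$ is a non-negative supermartingale. Take $\theta_0$ close to $\theta^\star$ and $k_0$ large. The maximal inequalities then show that, with probability at least $1-\delta$, all trial points up to time $\tau_0$ lie in $U$ and $\sup_{n,i}|Z_{n,i}|\le\varepsilon$. We work on this event.

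Fix $i$, and define $l_0=\rho$ and $l_{k+1}=(1-\hat a_k)l_k+\hat a_k(\rho-\zeta_{k,i})$. By summation by parts, the martingale increments contribute at most $2\varepsilon$ to $l_k$ in absolute value. So for $k\le\tau_0$,
$$l_k\ge\min(\rho,\rho-\kappa-\varepsilon)-2\varepsilon>0 .$$
For large $k_0$ we have $w_{0,i}\ge\hat a_0l_0$. By (6) and induction, the $i$th product at $\theta'_k$ is at least $\hat a_kl_k>0$ for $k\le\tau_0$.

On $U$, one of $s_i$ and $z_i$ is bounded below by a positive constant. So both are positive at these trial points. Moreover, $\Delta z_i/z_i\ge-C$ before time $\tau_0$. For an active constraint this holds because $z_i$ is bounded below, and for an inactive one because $\Delta z_i/z_i\ge-1-\Delta s_i/s_i$.

Hence every trial point is accepted and $\tau_0=\infty$. Robbins–Siegmund applied to (18) gives $\theta_k\to\theta^\star$.

**Part (iii).** We follow the averaging argument of [15]. Fix $n$. By (18) and $\hat a_k/\hat a_{k+1}=1+o(\hat a_k)$,
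$$E\big[\|\theta_k-\theta^\star\|^2;\ \tau_n>k\big]=O(\hat a_k).$$
On $\{\tau_n=\infty\}$, equation (17) gives
$$T(\theta_k-\theta^\star)+K_0^{-1}(\xi_k,0,0)=\frac{\theta_k-\theta_{k+1}}{\hat a_k}+\big(K_0^{-1}-K(\theta_k)^{-1}\big)(\xi_k,0,0)+O(\|\theta_k-\theta^\star\|^2+\hat a_k).$$

Sum over $n\le k<n'$ and consider the three terms on the right on this event.

- The first is $O(n'^{\gamma/2})$ in mean absolute value, by summation by parts.
- The second agrees with a stopped martingale of variance $O(n'^{1-\gamma})$.
- The third is $O(n'^{1-\gamma})$ in mean absolute value.

All three are $o_P(\sqrt{n'})$. Since $T^{-1}K_0^{-1}=K_\star^{-1}$ and $\mathcal E\subset\bigcup_n\{\tau_n=\infty\}$, the claim follows. ∎

## Appendix C: Proof of Theorem 3

Put $\varphi=-x^Ty$ and $D=z\|x\|^2+(1+z)s$, and note that $D\le z+s$. For problem (7), the solution of (2) is

$$\hat z=\frac{z\varphi+(1+z)\mu}{D},\qquad \Delta s=\frac{\mu\|x\|^2-s\varphi}{D},\qquad \Delta x=-\frac{y+\hat zx}{1+z}. \tag{19}$$

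A step of length $a$ produces the slack $s(a)=s+a\Delta s-\frac12a^2\|\Delta x\|^2$.

Consider a sample path on which $x_k\to x^\star$. Limits below are along this path and hold for both possible values of $X_k$. We have $s\to0$ and $\varphi\to1$, so eventually
$$\hat z\ge\frac{3z/4}{z+1/4}\ge\min(z,\tfrac12).$$
Thus $z_k$ is bounded away from zero, and the dual step restriction is eventually inactive.

It follows that $\hat z=1+o(1)+O(\mu)$. In case (i), $\mu\to0$. In case (ii), $\mu=o(z)$, so $z_k$ is bounded and again $\mu\to0$. Hence $\hat z\to1$, and $z_k$ has a limit $z_\infty>0$, which equals $1$ if $\sum a_k=\infty$. Also

$$\Delta x=\frac{(X_k,0)}{1+z_\infty}+o(1),\qquad \Delta s=\frac{(1+o(1))\mu-(1+o(1))s}{z_\infty}. \tag{20}$$

**Case (i).** We show that convergence forces shortened steps to be rare, and that the slack cannot then stay positive.

By (20), every step of length at most $\mu_k/C$ is feasible. So $a_k\ge\mu_k/C$, which gives $\sum a_k=\infty$ and $z_\infty=1$. Therefore

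$$s(a)=\big(1-(1+o(1))a\big)s+(1+o(1))a\mu-(1+o(1))a^2X_k^2/8. \tag{21}$$

Let $a_k'$ and $a_k''$ be the steps that would be accepted if $X_k=8$ and if $X_k=-1$. Let $I_k$ be the indicator of $a'_k<\hat a_k$. All three are $\mathcal F_k$-measurable.

Feasibility of $a'$ eventually implies $s+a'\mu\ge7a'^2$. By (21), the step $\min(\hat a,2a')$ is then feasible when $X_k=-1$. So for large $k$, we have $a'=a''=\hat a$ if $I_k=0$, and $a'\le a''/2$ if $I_k=1$.

The conditional mean increment of the first coordinate of $x_k$ is
$$\tfrac49(a_k'-a_k'')+o(a_k'')\le-\tfrac29I_ka_k''+o(a_k'').$$
The conditional variances are $O(\hat a_k^2)$. So the martingale part of this coordinate converges on almost every path under consideration, as does the coordinate itself.

Put $\Gamma_n=\sum_{k<n}(1-I_k)\hat a_k$ and $\Gamma_n'=\sum_{k<n}I_ka_k''$. We have shown that $\Gamma'_n\le O(1)+o(\Gamma_n+\Gamma_n')$. Since $\Gamma_n+\Gamma_n'\to\infty$, it follows that
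$$\Gamma_n\to\infty,\qquad \Gamma_n'=o(\Gamma_n).$$

Now let $\omega_k=s_k/\hat a_k$ and $\bar\rho=\limsup\mu_k/\hat a_k<1$. If $I_k=0$, then (21) and $\hat a_k/\hat a_{k+1}=1+o(\hat a_k)$ give
$$\omega_{k+1}\le\omega_k+\hat a_k\big(\bar\rho-X_k^2/8+o(1)\big).$$
If $I_k=1$, the step $2a_k'$ is infeasible for $X_k=8$, so $s_k\le Ca_k'^2$. Then $s_{k+1}\le s_k+2a_k''\mu_k\le Ca_k''\hat a_k$, and $\omega_{k+1}\le\omega_k+Ca_k''$.

The martingale $\sum(1-I_k)\hat a_k(X_k^2/8-1)$ converges almost surely. Summing the two bounds gives
$$\omega_n\le O(1)+(\bar\rho-1+o(1))\Gamma_n+C\Gamma_n'\to-\infty .$$
This contradicts $s_n>0$.

**Case (ii).** We first show that a path with $x_k\to x^\star$ has infinitely many shortened steps. Otherwise $z_\infty=1$, and (5) and (20) give
$$s_{k+1}\le\big(1-(1-\bar\sigma-o(1))\hat a_k\big)s_k-\hat a_k^2/C .$$
By the hypothesis on the step sizes, the first term forces $s_k=O(k^{-1-\varepsilon})$ for some $\varepsilon>0$. The second forces $s_k\ge\sum_{j\ge k}\hat a_j^2/C\ge1/(Ck)$. These bounds are incompatible.

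Fix an integer $B\ge2$. Consider states with $1/B\le z\le B$, with $x$ close enough to $x^\star$, and with $k$ large enough. By (19), the following hold there with deterministic constants depending only on $B$:

- The dual step restriction is inactive, $|\Delta s|\le Cs$ and $\|\Delta x\|\le C$.
- The first coordinate of $\Delta x$ has the sign of $X_k$ and magnitude at least $1/C$.

Feasibility of the accepted step gives $a_k\le C\sqrt{s_k}$. If the step is shortened, then $2a_k$ is infeasible, so $a_k\ge\sqrt{s_k}/C$. In particular $s_k\le C_2\hat a_k^2$ for a constant $C_2$.

Conversely, suppose $s_k\le C_2\hat a_k^2$. Whether or not the step is shortened,

$$\sqrt{s_k}/C\le a_k\le C\sqrt{s_k},\qquad s_{k+1}\le(1+C\hat a_k)s_k-a_k^2/C\le r^2s_k, \tag{22}$$

for a constant $r<1$. Since $\hat a_{k+1}/\hat a_k\to1$, the inequality $s_k\le C_2\hat a_k^2$ persists while the iterates stay in this region.

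So $\{x_k\to x^\star\}$ is the union of countably many events $\mathcal E_{B,n}$. On $\mathcal E_{B,n}$, the iterates converge to $x^\star$, and for all $k\ge n$ they lie in the region above and satisfy (22).

Fix $k\ge n$ and an integer $j\ge1$. Given $\mathcal F_k$, the next $j$ values of $X$ all have the sign of $x_{k,1}$ with probability at least $9^{-j}$. (Use the positive sign if $x_{k,1}=0$.) If this happens on $\mathcal E_{B,n}$, then (22) gives
$$\big|\lim_lx_{l,1}\big|\ge\sqrt{s_k}\Big(\frac1C-\frac{Cr^j}{1-r}\Big).$$
For a fixed large $j$ the right side is positive, which contradicts $x_k\to x^\star$.

Hence $\Pr(\mathcal E_{B,n}\mid\mathcal F_k)\le1-9^{-j}$ for all $k\ge n$. By Lévy's zero-one law, these conditional probabilities converge to the indicator of $\mathcal E_{B,n}$. Therefore $\Pr(\mathcal E_{B,n})=0$. ∎
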